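# Learning Rigid Lambek Grammars from Structured Sentences: A Short Proof of Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Bonato and Retoré that the algorithm RLG learns rigid Lambek grammars from proof-tree structures. Each variable used by the learner is weighted by the length of the type it stands for in the target. One count of symbols then shows that, once all words have been met, a hypothesis of least weight is never changed. The proof needs no principal type theorem, no order on grammars and no finiteness lemma for grammars. The same count bounds the number of successive hypotheses by the size of the target lexicon.

## 1 Presentation

**Learning rigid grammars.** A rigid Lambek grammar is a lexicon which gives one type to each of its words. Such grammars cannot be learnt from strings in the sense of Gold [7], as Foret and Le Nir showed [6]. They can be learnt from normal proofs whose types have been erased, by an algorithm called RLG which types each example with fresh variables and then unifies the types received by each word. This is Theorem 1 of Bonato and Retoré [3]. We prove it here for the same algorithm, grammars and structures.

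**Previous work.** RLG extends the algorithm of Buszkowski and Penn for AB grammars [5], whose convergence is due to Kanazawa [9]. Bonato simplified Kanazawa's argument and carried it over to Lambek grammars [2, 3]. His argument is the simplest we know of. It was used again for AB grammars in [13, chapter 1] and for proof frames in [4]. It has four parts:

- construct principal parses;
- order grammars by substitution and inclusion, and show that the hypotheses form an increasing chain below the target;
- show that, up to renaming, finitely many rigid grammars lie below the target;
- conclude that the chain is stationary, because the order is antisymmetric up to renaming.

For AB grammars, Marciniec [12] derives learnability instead from a compactness property of unification for infinite sets of types, a theory he began in [11]. We know [12] only from its abstract.

**Aims of the paper.** We fix a parse of each example by the target, and use a single quantity: the length of the type that a node has in this parse. Induction on this length justifies the typing step. Summing these lengths over the variables of a hypothesis gives an integer, and one inequality between such integers replaces the order, the finiteness lemma and the antisymmetry argument. The only result we quote is the unification theorem for finitely many first-order terms, which is already needed to define RLG.

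The final check that the limit generates the right language is the usual one [5, 9]. Measuring progress by the size of a fixed solution is a classical device in completeness proofs for unification procedures, for instance Huet's [8]. A related count of symbols and variables was used by Reynolds [14] to bound chains of instances of a term. Our contribution is only the use of this device to shorten the proof of the learning theorem.

## 2 Lambek Grammars

The types of the product-free Lambek calculus [10] are

$$Tp \quad ::= \quad s \quad | \quad Var \quad | \quad Tp/Tp \quad | \quad Tp\backslash Tp$$

where $Var$ is a countably infinite set of variables. As usual in this subject, primitive types other than $s$, such as $np$, count as variables. The *length* $|A|\ge 1$ of a type $A$ is its number of symbols, parentheses excluded.

A *grammar* $G$ is a finite set of assignments $a\mapsto A$ of types to words. It is *rigid* if no word has two types, and we then write $G(a)$ for the type of $a$.

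A *substitution* is any map from variables to types. It acts on types and grammars by simultaneous replacement, leaving $s$ fixed. We write $\theta\sigma$ for $\sigma$ followed by $\theta$. A *renaming* of a grammar replaces its variables by pairwise distinct variables.

### 2.1 Proofs as Typed Structures

Following [16, 3], a *structure* is a Lambek natural deduction tree without its types. Its binary nodes are labelled $[/E]$ or $[\backslash E]$, its unary nodes $[/I]$ or $[\backslash I]$, its cancelled leaves $[ID]$, and its other leaves by words. A node $[/I]$ (resp. $[\backslash I]$) cancels the rightmost (resp. leftmost) leaf still uncancelled in its subtree, and must leave another one uncancelled. These conditions involve the tree alone.

A *typing* $t$ of a structure gives a type to every node, so that the root has type $s$ and each rule, with conclusion $v$, satisfies its equation:

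$$
\begin{array}{lll}
{[/E]} & \text{premises } f,\ u \text{ in this order} & t(f)=t(v)/t(u)\\
{[\backslash E]} & \text{premises } u,\ f \text{ in this order} & t(f)=t(u)\backslash t(v)\\
{[/I]} & \text{premise } u, \text{ cancelled leaf } h & t(v)=t(u)/t(h)\\
{[\backslash I]} & \text{premise } u, \text{ cancelled leaf } h & t(v)=t(h)\backslash t(u)
\end{array}
\tag{1}
$$

A typed structure is thus a deduction of $s$. Substitutions preserve equations and fix $s$, so they send typings to typings.

The premise $f$ of an elimination is its *functor*. A structure is *normal* if no functor is the conclusion of an introduction. Equivalently, **no node is the left-hand side of two of the equations (1)**. This is all we shall use about normality.

A typing $t$ is a *parse by $G$* if $G$ contains $a\mapsto t(v)$ whenever $v$ is a leaf labelled by a word $a$. The *structure language* $\mathrm{PL}(G)$ is the set of normal structures which have a parse by $G$. It is unchanged when $G$ is renamed.

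## 3 Learning Framework: Gold's Model and Unification

**Definition 1.** *A partial function $\varphi$ from finite sequences of structures to rigid grammars* learns rigid Lambek grammars from structures *if, for every rigid $G$ and every enumeration $T_0,T_1,\ldots$ of $\mathrm{PL}(G)$, repetitions allowed, there is a rigid $H$ with $\mathrm{PL}(H)=\mathrm{PL}(G)$ and $\varphi(T_0,\ldots,T_n)=H$ for all large enough $n$.*

A substitution $\theta$ *unifies* a grammar $F$ if $\theta(F)$ is rigid. This amounts to solving finitely many equations between first-order terms. The unification theorem ([15]; see [1, sections 4.5 and 4.6]) gives the following.

*If $F$ has a unifier, one can compute a unifier $\sigma$ of $F$ such that*

$$\theta\sigma=\theta\quad\text{for every unifier }\theta\text{ of }F. \tag{U}$$

This $\sigma$ is the usual idempotent most general unifier: $\theta=\eta\sigma$ and $\sigma\sigma=\sigma$ give $\theta\sigma=\theta$. It does not matter that $\theta$ may move infinitely many variables, since checking (U) at a variable $x$ involves only $x$ and the variables of $F$ and $\sigma(x)$. All most general unifiers give the same grammar $\sigma(F)$ up to renaming, so choosing this one does not affect the algorithm below.

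## 4 Convergence of the Algorithm for Rigid Lambek Grammars

### 4.1 Argument Nodes and Their Types in the Target

**Definition 2.** *An* argument node *of a normal structure is a node which is the left-hand side of no equation (1), that is, neither a functor nor the conclusion of an introduction.*

These are the nodes defined inductively in [3, Definition 2]. On a finite set $D$ of normal structures, RLG begins as follows.

**Step 1.** Give each root the label $s$, and give pairwise distinct variables to the other argument nodes. Each remaining node is the left-hand side of exactly one equation (1). Use that equation to compute its label from the labels of the two nodes on the right. Write $\ell(v)$ for the label of $v$.

**Step 2.** Form the grammar $GF(D)$ of all assignments $a\mapsto\ell(v)$, where $v$ is a leaf carrying the word $a$.

The names of the variables are immaterial. Given a target $G$, we may therefore choose them once and for all for the countably many structures of $\mathrm{PL}(G)$, never using a variable twice. Then $D\subseteq D'$ implies $GF(D)\subseteq GF(D')$.

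**Proposition 1.** *Step 1 produces a typing of every structure of $\mathrm{PL}(G)$. Moreover, there is a single substitution $\tau$ such that $\tau(GF(D))\subseteq G$ for every finite $D\subseteq\mathrm{PL}(G)$.*

*Proof.* Choose a parse by $G$ of each structure of $\mathrm{PL}(G)$, and write $t(v)$ for the type it gives to a node $v$. Put $\tau(x)=t(v)$ if $x$ is the variable given to $v$, and let $\tau$ fix any unused variable. We show by induction on $|t(v)|$ that $\ell(v)$ is defined and $\tau(\ell(v))=t(v)$.

For argument nodes this holds by construction. They include the roots, since $s$ contains no slash. Any other node $v$ has a unique equation $t(v)=t(u)\diamond t(u')$, where $\diamond$ is a slash. As $t(u)$ and $t(u')$ are shorter than $t(v)$, the label $\ell(v)=\ell(u)\diamond\ell(u')$ is defined, and $\tau$ sends it to $t(v)$.

Every equation has served as a definition, so $\ell$ is a typing. Finally, $\tau$ sends each assignment $a\mapsto\ell(v)$ to $a\mapsto t(v)$, which is in $G$. ∎

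### 4.2 The RLG Algorithm and Its Convergence

The algorithm ends as follows.

**Step 3.** Compute a unifier $\sigma$ of $GF(D)$ satisfying (U), and fail if there is none.

**Step 4.** Return $RLG(D)=\sigma(GF(D))$.

Grammars which differ by a renaming count as the same output. To make them literally equal, list the words alphabetically and number the variables by first occurrence.

**Theorem 1 (Bonato and Retoré).** *The computable function $\varphi_{RLG}(T_0,\ldots,T_n)=RLG(\{T_0,\ldots,T_n\})$ learns rigid Lambek grammars from structures.*

*Proof.* Let $G$ be rigid, let $T_0,T_1,\ldots$ enumerate $\mathrm{PL}(G)$, and put $F_n=GF(\{T_0,\ldots,T_n\})$. By Proposition 1, $\tau(F_n)\subseteq G$, so $\tau$ unifies $F_n$. Hence Step 3 returns a unifier $\sigma_n$, and the $n$-th hypothesis is $G_n=\sigma_n(F_n)$. For $m\le n$, the substitution $\sigma_n$ also unifies $F_m\subseteq F_n$. So (U) gives

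$$\tau\sigma_n=\tau,\qquad \sigma_n\sigma_m=\sigma_n\quad(m\le n). \tag{2}$$

*The hypotheses stop changing.* Let $V_n$ be the set of variables of $G_n$, and define the *weight* of $G_n$ to be the natural number

$$W_n=\sum_{x\in V_n}|\tau(x)|.$$

As $G$ has finitely many words, there is a stage after which no new word appears. From that stage on, choose an index $m$ with $W_m$ least, and let $n\ge m$. By (2), $\sigma_n(G_m)=\sigma_n(F_m)\subseteq G_n$. Since $G_n$ is rigid and has the same words as $G_m$, we get $\sigma_n(G_m)=G_n$.

List the types $\sigma_n(x)$, one for each $x\in V_m$. The variables occurring in this list are exactly those of $V_n$. Apply $\tau$ to the list and count the symbols obtained. Since $\tau\sigma_n=\tau$, there are $W_m$ of them. The first occurrences of the variables in the list account for $W_n$ of them. Each other symbol of the list (a slash, an $s$ or a repeated variable) accounts for at least one more. If the list has $r$ such other symbols, then

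$$W_m\ \ge\ W_n+r. \tag{3}$$

By the choice of $m$, we have $r=0$. So the list consists of pairwise distinct variables, and $G_n$ is a renaming of $G_m$.

*The limit is correct.* Given $T_i$, take $n\ge\max(i,m)$. Applying $\sigma_n$ to the typing $\ell$ of $T_i$ gives a parse by $G_n$, so $T_i\in\mathrm{PL}(G_n)=\mathrm{PL}(G_m)$. Conversely, (2) gives $\tau(G_m)=\tau(F_m)\subseteq G$, so $\tau$ sends every parse by $G_m$ to a parse by $G$. Hence $\mathrm{PL}(G_m)=\mathrm{PL}(G)$. ∎

**Counting the hypotheses.** The same count gives a little more than the theorem. Let $\|G\|=\sum_a(1+|G(a)|)$ be the number of symbols in the target lexicon, words included.

**Corollary 1.** *On any enumeration of $\mathrm{PL}(G)$, with $G$ rigid, RLG adopts a new hypothesis at most $\|G\|$ times.*

*Proof.* Let $G_{-1}$ be the empty grammar, of weight $0$. Put $U_n=W_n+\sum_a(1+|G(a)|)$, where the sum is over the words of $G$ absent from $G_n$. Then $U_{-1}=\|G\|$ and $U_n\ge0$.

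Suppose $T_n$ brings $k$ new words. By (2), $G_n$ consists of $\sigma_n(G_{n-1})$ and one assignment for each new word. Form the list used for (3) with $m=n-1$, and append the types $G_n(a)$ of the new words, which $\tau$ sends to $G(a)$. The count now reads

$$W_{n-1}+\sum_{a\text{ new}}|G(a)|\ \ge\ W_n+r,$$

that is, $U_{n-1}\ge U_n+r+k$. If $r=k=0$, then $G_n$ is a renaming of $G_{n-1}$. So $U_n$ never increases, and it decreases at each new hypothesis. ∎

*Example 1.* Let $p$ be a variable, $B_0=p$ and $B_{j+1}=B_j/p$. Take the target $a\mapsto s/B_k$, $b\mapsto B_k$, of size $4k+6$. For $0\le j\le k$, let $T_j$ apply $b$ to $j$ leaves $[ID]$ by $[/E]$, cancel these leaves by $[/I]$, and apply $a$ to the result. After $T_0,\ldots,T_j$ the hypothesis is

$$a\mapsto s/C_j,\qquad b\mapsto C_j,\qquad\text{where } C_j=(\cdots(x/y_j)/\cdots)/y_1 .$$

There are $k+1$ different hypotheses, so a linear bound is the right order even with two words. The example also shows why variables must be weighted. Their number grows at each step, but $\tau(x)=B_{k-j}$ and $\tau(y_i)=p$, so the weight $W_j=2k+1-j$ falls.

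## 5 Conclusion

The weight of a hypothesis is the size of the substitution which takes it to the target types of its words. RLG converges because, when no new word appears, every change of hypothesis makes this substitution smaller. The Lambek calculus enters the proof only through the equations (1) and the fact that normality lets us read them as definitions. We have not addressed the following questions:

- Can weights also handle the minimalist grammars which [3] discusses after its Theorem 1? Unification is there modulo associativity and commutativity, and a unifier satisfying (U) need not exist.
- Is there an equally direct argument, with an explicit bound, for grammars which give each word at most $k$ types?
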